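# Damping one variable in the split equality problem: exact conditions for strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split equality problem (SEP) asks for $x\in C$ and $y\in Q$ with $Ax=By$. Shi, Chen and Wu obtained strong convergence to the pair of least norm by multiplying both variables of a projected gradient step by $1-\alpha_n$. We ask what happens when only $x$ is damped, so that the target is the solution with least $\|x\|$. We answer this for consistent problems and nonincreasing sequences $\alpha_n\to0$ with $\sum\alpha_n=\infty$. First, $x_n$ converges strongly to the target on all problems with $Q$ bounded if and only if, for each $K$, the sums $\alpha_m+\dots+\alpha_{n-1}$ with $(n-m)\alpha_n\le K$ are bounded. Second, it does so on all problems with $B(Q)$ closed if and only if $\alpha_0+\dots+\alpha_{n-1}=O(n\alpha_n)$. Thus $n^{-p}$ with $0<p<1$ works for both classes, $(\log n)/n$ works only for the first, and $1/n$ works for neither. The counterexamples have a scalar variable $x$, and for the second class they are finite dimensional. Finally, we obtain the corresponding criteria for the diagonal proximal gradient method on convex bilevel problems with a bounded domain or a stable optimal value.

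## 1 Introduction and preliminaries

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The *split equality problem* (SEP) of Moudafi [1] asks for
$$x\in C,\qquad y\in Q,\qquad Ax=By.\tag{1.1}$$
The case $B=I$ is the split feasibility problem (SFP) of Censor and Elfving [2]. To obtain a strongly convergent method, Shi, Chen and Wu [3] damped both variables:
$$\begin{cases}x_{n+1}=P_C\{(1-\alpha_n)[x_n-\gamma A^*(Ax_n-By_n)]\},\\ y_{n+1}=P_Q\{(1-\alpha_n)[y_n+\gamma B^*(Ax_n-By_n)]\}.\end{cases}\tag{1.2}$$
Call $\{\alpha_n\}_{n\ge0}\subset(0,1)$ *slow* if it is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. By [3, Theorem 3.2], for every slow sequence and sufficiently small $\gamma>0$, the iterates (1.2) converge strongly to the solution that minimizes $\|x\|^2+\|y\|^2$.

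Often $y$ is auxiliary, and one wants the first component $\tilde x$ of least norm. Corollary 3.4 of [3] asserts that (1.2) finds $\tilde x$ when $B=I$. This is not so, because damping $y$ moves the limit (Example 2.2). The obvious repair is to delete the factor $1-\alpha_n$ from the second line of (1.2). Our purpose is to determine when this repair works.

For a slow sequence and $K>0$, define
$$\Theta(K)=\sup\Big\{\sum_{k=m}^{n-1}\alpha_k:\ 0\le m<n,\ (n-m)\alpha_n\le K\Big\}.$$
The answer involves two conditions:

**(I)** $\Theta(K)<\infty$ for every $K>0$;

**(II)** $\displaystyle\sup_{n\ge1}\frac{\alpha_0+\dots+\alpha_{n-1}}{n\alpha_n}<\infty$.

| Class of consistent problems | Slow sequences giving $x_n\to\tilde x$ on the whole class |
|---|---|
| $B$ bounded below, or $Q$ compact | all |
| $Q$ bounded | exactly those satisfying (I) |
| $B(Q)$ closed | exactly those satisfying (II) |
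| all problems in which $\tilde x$ exists | none |

The two middle rows are the main result. We do not treat nonmonotone damping, and we do not claim that the undamped sequence $\{y_n\}$ converges.

The closest earlier work concerns bilevel optimization. Cabot [4] and Solodov [5] proved that slowly vanishing regularization drives the iterates to the solution set, provided the space is finite dimensional and that set is bounded. Latafat, Themelis, Villa and Patrinos [6] extended this to composite problems, and Shtern and Taiwo [7] gave rates under the same two restrictions. In Hilbert spaces, Attouch and Czarnecki [8] introduced a summability condition linking the parameters to the growth of the inner function. Under that condition and a qualification condition, Boţ, Chenchene, Csetnek and Hulett [9] proved convergence of the last iterate for parameters of order $1/n$.

Our criteria use no growth condition and are necessary as well as sufficient. They show that neither restriction in [4–6] can be removed, even when the optimal value is stable, and that the Attouch–Czarnecki assumption in the $1/n$ result of [9] cannot be omitted. To our knowledge, the criteria and the counterexamples are new.

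Section 2 introduces the minimum-norm component. Section 3 states the algorithm and proves sufficiency (Theorem 3.4). Section 4 proves necessity (Theorem 4.2). Section 5 treats general bilevel problems (Theorem 5.2).

Throughout, $\{\alpha_n\}$ is slow, and we write
$$\lambda_n=\frac{\alpha_n}{1-\alpha_n},\qquad \Lambda(m,n)=\sum_{k=m}^{n-1}\lambda_k.$$
The sequence $\{\lambda_n\}$ is nonincreasing, and $\alpha_n\le\lambda_n\le\alpha_n/(1-\alpha_0)$. The projection $P_Q$ is nonexpansive and satisfies $\langle\xi-P_Q\xi,\,y-P_Q\xi\rangle\le0$ for $y\in Q$. We need two elementary lemmas.

**Lemma 1.1** *Let all the sets below be nonempty, closed and convex.*

1. *If $Q'\subseteq Q''$, $y'=P_{Q'}\xi$ and $y''=P_{Q''}\xi$, then $\|y''-y'\|^2\le\langle\xi-y',y''-y'\rangle$.*
2. *If $Q_0\subseteq Q_1\subseteq\cdots$ and $Q=\overline{\bigcup Q_j}$, then $P_{Q_j}\xi\to P_Q\xi$ for every $\xi$.*

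*Proof* Part 1 is a rearrangement of $\langle\xi-y'',y'-y''\rangle\le0$. The same inequality gives $\|P_{Q_j}\xi-P_Q\xi\|^2\le\operatorname{dist}(\xi,Q_j)^2-\operatorname{dist}(\xi,Q)^2\to0$. □

**Lemma 1.2**

1. *If (I) fails, there is $K_0$ such that, for every $m_*$, the sums $\Lambda(m,n)$ with $m_*\le m<n$ and $(n-m)\lambda_n\le K_0$ are unbounded.*
2. *If (II) fails, then $\Lambda(m,n)/(1+(n-m)\lambda_n)$ is unbounded in $n>m$ for each fixed $m$.*

*Proof* For part 1, take $K$ with $\Theta(K)=\infty$ and put $K_0=K/(1-\alpha_0)$. Replacing $m$ by $\max\{m,m_*\}$ does not increase $n-m$ and lowers the sum by at most $\Lambda(0,m_*)$. Part 2 holds because $\Lambda(0,n)\to\infty$ and $\Lambda(0,n)/(n\lambda_n)$ is unbounded. □

**Remark 1.3** By monotonicity, (II) says that $\Theta(K)\le cK$ for some $c$ and all $K$. Hence (II) implies (I). Taking $m=0$ shows that (I) implies $n\alpha_n\to\infty$. Here are four examples.

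- The sequence $(n+2)^{-p}$, $0<p<1$, satisfies (II).
- The sequence $\log(n+3)/(n+3)$ violates (II). It satisfies (I), since $n-m\le K/\alpha_n=o(n)$ gives $\alpha_m\le2\alpha_n$ for large $n$.
- The sequence $c/(n+n_0)$, $n_0>c>0$, violates (I).
- Put $\alpha_n=1/j!$ for $(j!)^2\le n<((j+1)!)^2$, $j\ge2$, and $\alpha_n=1/2$ for $n<4$. Then $\alpha_n\ge n^{-1/2}$ for $n\ge4$. Yet $n=(j!)^2$ and $m=n-j!$ give $\Theta(1)\ge j$ for all $j\ge3$, so (I) fails.

## 2 Minimum-norm component of SEP

As in [3], put $H=H_1\times H_2$, $S=C\times Q$ and $Gw=Ax-By$ for $w=(x,y)$. We assume that the solution set $\Gamma=\{w\in S:Gw=0\}$ is nonempty. The first components of its elements form the convex set
$$X=\{x\in C:Ax\in B(Q)\}.$$

**Definition 2.1** The element $\tilde x$ of least norm in $X$, if it exists, is the *minimum-norm component* of SEP. We write $\tilde w$ for any point of $\Gamma$ with first component $\tilde x$.

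**Example 2.2** Let $C=\{(a,b)\in\mathbb R^2:a+b=3\}$, $Q=\mathbb R$, $A(a,b)=a$ and $B=I$. Then $\tilde x=(3/2,3/2)$. The pair of least norm minimizes $2a^2+b^2$ on $C$, so (1.2) gives $x_n\to(1,2)\ne\tilde x$.

If $B(Q)$ is closed, then $X$ is closed and $\tilde x$ exists. This holds when $B$ is bounded below. By weak compactness, it also holds when $Q$ is bounded.

**Lemma 2.3** *Let $B(Q)$ be closed, and let $w_n=(x_n,y_n)\in S$ satisfy $Gw_n\to0$. Then $\liminf\|x_n\|\ge\|\tilde x\|$. If also $\limsup\|x_n\|\le\|\tilde x\|$, then $x_n\to\tilde x$ strongly.*

*Proof* Suppose $x_{n_k}\rightharpoonup\bar x$. Then $By_{n_k}\rightharpoonup A\bar x$. The sets $C$ and $B(Q)$ are weakly closed, so $\bar x\in X$. Weak lower semicontinuity of the norm gives the first assertion. Under the additional hypothesis, $\{x_n\}$ is bounded and its only weak cluster point is $\tilde x$. Since $\|x_n\|\to\|\tilde x\|$, the convergence is strong. □

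## 3 One-sided modification of the Shi–Chen–Wu algorithm

**Algorithm 3.1** Take $w_0=(x_0,y_0)\in S$ and $\gamma>0$ with $\mu:=\gamma\|G\|^2<2$. Define $w_n=(x_n,y_n)$ by
$$\begin{cases}x_{n+1}=P_C\{(1-\alpha_n)[x_n-\gamma A^*(Ax_n-By_n)]\},\\ y_{n+1}=P_Q\{y_n+\gamma B^*(Ax_n-By_n)\}.\end{cases}\tag{3.1}$$

Each step is a nonexpansive map on $H$, because $\|I-\gamma G^*G\|\le1$. Put
$$F_n(w)=\gamma\|Gw\|^2+\lambda_n\|x\|^2,\qquad \Delta_n=\|w_{n+1}-w_n\|^2,\qquad E=\frac{F_0(w_0)}{2-\mu}.$$
The next lemma is based on the standard proximal gradient inequality (compare [10, Chapter 10]).

**Lemma 3.2** *For every $z\in S$,*
$$\|w_{n+1}-z\|^2+F_n(w_{n+1})\le\|w_n-z\|^2+F_n(z)+\Delta_n.\tag{3.2}$$
*Moreover, $F_n(w_{n+1})\le F_n(w_n)$, $\sum\Delta_n\le E$ and $Gw_n\to0$.*

*Proof* Write $z=(z_1,z_2)$. Multiply the projection inequality for $x_{n+1}$ by $1+\lambda_n=(1-\alpha_n)^{-1}$ and add the one for $y_{n+1}$. This gives
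$$\langle w_{n+1}-w_n+\gamma G^*Gw_n,\ z-w_{n+1}\rangle+\lambda_n\langle x_{n+1},z_1-x_{n+1}\rangle\ge0.$$
We also have
$$\begin{aligned}2\langle w_{n+1}-w_n,z-w_{n+1}\rangle&=\|w_n-z\|^2-\|w_{n+1}-z\|^2-\Delta_n,\\ 2\langle Gw_n,Gz-Gw_{n+1}\rangle&\le\|Gz\|^2-\|Gw_{n+1}\|^2+\|G\|^2\Delta_n,\\ 2\langle x_{n+1},z_1-x_{n+1}\rangle&\le\|z_1\|^2-\|x_{n+1}\|^2.\end{aligned}$$
Hence
$$\|w_{n+1}-z\|^2+F_n(w_{n+1})\le\|w_n-z\|^2+F_n(z)+(\mu-1)\Delta_n,\tag{3.3}$$
which implies (3.2). Taking $z=w_n$ and using $F_{n+1}\le F_n$, we get
$$(2-\mu)\Delta_n\le F_n(w_n)-F_n(w_{n+1})\le F_n(w_n)-F_{n+1}(w_{n+1}).$$
Thus $\sum\Delta_n\le E$, and $F_n(w_{n+1})$ is nonincreasing in $n$. Summing (3.2) with $z\in\Gamma$ now yields
$$n\gamma\|Gw_n\|^2\le nF_{n-1}(w_n)\le\|w_0-z\|^2+E+\|z_1\|^2\Lambda(0,n)=o(n).\qquad\square$$

For the rest of this section, $B(Q)$ is closed. Put
$$u_n=\|x_n\|^2-\|\tilde x\|^2,\qquad \eta_m=\sup_{k>m}\max\{-u_k,0\}.$$
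By Lemmas 2.3 and 3.2, $\eta_m\to0$, and strong convergence follows once $\limsup u_n\le0$ is known. With $z=\tilde w$, inequality (3.2) becomes
$$\|w_{k+1}-\tilde w\|^2+\gamma\|Gw_{k+1}\|^2+\lambda_ku_{k+1}\le\|w_k-\tilde w\|^2+\Delta_k.\tag{3.4}$$

**Lemma 3.3** *We have $\liminf u_n=0$. For all $m<n$,*
$$(n-m)\lambda_nu_n\le\|w_m-\tilde w\|^2+E+\eta_m\Lambda(m,n).\tag{3.5}$$

*Proof* By (3.4), the partial sums of $\sum\lambda_ku_{k+1}$ are bounded above. Since $\sum\lambda_k=\infty$ and $\eta_m\to0$, the first assertion follows.

Fix $m$. For $k\ge m$, put
$$\Psi_k=\gamma\|Gw_{k+1}\|^2+\lambda_k(u_{k+1}+\eta_m).$$
The last bracket is nonnegative. Using $F_{k+1}(w_{k+2})\le F_{k+1}(w_{k+1})$, we obtain
$$\Psi_{k+1}\le\gamma\|Gw_{k+1}\|^2+\lambda_{k+1}(u_{k+1}+\eta_m)\le\Psi_k.$$
Add $\lambda_k\eta_m$ to both sides of (3.4) and sum over $m\le k<n$. It follows that $(n-m)\Psi_{n-1}$ is at most the right side of (3.5). Finally, $\Psi_{n-1}\ge\lambda_n(u_n+\eta_m)\ge\lambda_nu_n$. □

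**Theorem 3.4** *The sequence $\{x_n\}$ generated by (3.1) converges strongly to $\tilde x$ in each of the following cases:*

1. *$Q$ is bounded and (I) holds;*
2. *$B(Q)$ is closed and (II) holds.*

*Proof* (1) If $u_{k+1}\ge0$, then (3.4) gives $\|w_{k+1}-\tilde w\|^2\le\|w_k-\tilde w\|^2+\Delta_k$. Otherwise $\|w_{k+1}-\tilde w\|^2\le4\|\tilde x\|^2+(\operatorname{diam}Q)^2$. Hence $\rho:=\sup_k\|w_k-\tilde w\|^2$ is finite.

Fix $K>0$ and put $m_n=n-\lfloor K/\alpha_n\rfloor$. We claim that $m_n\to\infty$. Otherwise some fixed $m\ge0$ satisfies $(n-m)\alpha_n\le K$ for infinitely many $n$, and then $\sum_{k\ge m}\alpha_k\le\Theta(K)<\infty$, a contradiction. Also $(n-m_n)\lambda_n\to K$, and $\Lambda(m_n,n)\le\Theta(K)/(1-\alpha_0)$ for large $n$. Therefore (3.5) gives
$$\limsup u_n\le(\rho+E)/K.$$
Let $K\to\infty$.

(2) There is $c$ with $\Lambda(0,n)\le cn\lambda_n$ for all $n$. In particular, $n\lambda_n\to\infty$. Letting $n\to\infty$ in (3.5) with $m$ fixed gives $\limsup u_n\le c\eta_m$. Let $m\to\infty$. □

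When $y$ is controlled by compactness, the argument of Cabot and Solodov [4, 5] applies, and no additional condition is needed.

**Proposition 3.5** *If $B$ is bounded below or $Q$ is compact, then $x_n\to\tilde x$ strongly for every slow sequence.*

*Proof* In either case, a sequence in $Q$ whose image under $B$ converges has a convergent subsequence. Let $d_n$ be the squared distance from $w_n$ to $\tilde\Gamma=\{(x,y)\in\Gamma:x=\tilde x\}$. By (3.4),
$$d_{n+1}\le d_n+\Delta_n-\lambda_nu_{n+1}.$$
Given $\varepsilon>0$, there is $c>0$ such that $d_n\ge\varepsilon$ implies $u_n\ge c$ for large $n$. Otherwise Lemma 2.3 gives a subsequence along which $d_n\ge\varepsilon$, $x_n\to\tilde x$ and $By_n\to A\tilde x$. A further subsequence then converges to a point of $\tilde\Gamma$, which is impossible.

Since $\sum\lambda_n=\infty$, it follows that $d_n<\varepsilon$ infinitely often. For large $n$, let $l\le n$ be the last such index. Then $d_n\le\varepsilon+\sum_{k\ge l}\Delta_k$, and $l\to\infty$ as $n\to\infty$. Hence $\limsup d_n\le\varepsilon$. □

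**Corollary 3.6** *For $B=I$ and every slow sequence, the sequence $\{x_n\}$ of (3.1) converges strongly to the minimum-norm solution of SFP.*

## 4 Necessity of the conditions

All the examples use the same operators. For a Hilbert space $V$, let
$$H_1=\mathbb R,\quad C=[0,2],\quad H_2=\mathbb R^2\times V,\quad H_3=\mathbb R^2,\quad Ax=(x,0),\quad B(s,h,v)=(s,h).\tag{4.1}$$
Here $\|G\|^2=2$, so the admissible steps are $0<\gamma<1$. Fix any one of them. Then
$$F_k(w)=\gamma(x-s)^2+\gamma h^2+\lambda_kx^2.$$
Put $p_0=(1,0,0)$ and $q_0=(2,0,0)$, and start from $w_0=(1,p_0)$. For every $Q$ containing $p_0$, Lemma 3.2 holds with the same constant $E=\lambda_0/(2-2\gamma)$. We fix the numbers
$$\theta=1/100,\qquad M=1280.$$

The mechanism is as follows. The damping slowly pulls the iterates to an almost feasible point $p$, where $x$ is slightly below $1$ and $v$ is far away. When the damping becomes too weak to hold them there, they move toward a nearby exact solution $q$, where $x=2$. In the bounded case we repeat this in successive orthogonal directions, a device familiar from Hundal's example [11].

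Let $D\subseteq\{(0,0)\}\times V$ be a closed convex cone. Let $Y\subset[0,2]\times[0,1]\times V$ be a finite set containing $p_0$, and let $\sigma\ge0$ be such that $s+\sigma h\ge1$ on $Y$.

**Lemma 4.1** *Let $e\in V$ be a unit vector with $(0,0,e)\perp D$. Let $b\in V$, $R=\langle b,e\rangle$, $0<\varepsilon\le1/2$, $\kappa\ge1$ and $m<n$. Assume that*

- (a) *$\langle v,e\rangle\le R/2$ and $3+\|v\|+\|b\|\le\kappa R$ for all $(s,h,v)\in Y$;*
- (b) *$\theta^2R^2\ge M(n-m)\lambda_n+E+36$;*
- (c) *$M\lambda_m\le\gamma\varepsilon^2$ and $(3+\sigma^2)\lambda_m\le\gamma\varepsilon\theta/(2\kappa)$;*
- (d) *$\varepsilon\theta\,\Lambda(m,n)\ge10\kappa^3R^2$.*

*Put $\delta=(M\lambda_n/\gamma)^{1/2}$, so that $0<\delta\le\varepsilon$, and let*
$$p=(1-\varepsilon,\delta,b),\qquad q=(2,0,b),\qquad Q=\operatorname{conv}(Y\cup\{p,q\})+D.$$
*Then the iterates (3.1) satisfy $x_N>3/2$ for some $N>n$.*

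*Proof* For $y=(s,h,v)$, write $\hat y=(s,y)\in H$. Let $d_p(w)$ and $d_q(w)$ be the distances from $w$ to $\hat p+\hat D$ and $\hat q+\hat D$, respectively. Both sets lie in $S$, and $F_k$ is constant on each. Taking for $z$ in (3.2) the point of the relevant set nearest to $w_k$, we obtain
$$d_r(w_{k+1})^2\le d_r(w_k)^2+\Delta_k+F_k(\hat r)-F_k(w_{k+1}),\qquad r\in\{p,q\}.\tag{4.2}$$
For $w=(x,y)\in S$, write
$$y=(s,h,v)=t_1p+t_2q+t_3y^\circ+d,\tag{4.3}$$
where $t_i\ge0$, $t_1+t_2+t_3=1$, $y^\circ\in\operatorname{conv}Y$ and $d\in D$.

*Step 1: $w_n$ is close to $\hat p+\hat D$.* By (a) and $\|\hat p-\hat q\|\le3$,
$$d_p(w)\le|x-s|+(1-t_1)\kappa R\le2\kappa R.$$
Put $a=1-\varepsilon\in[1/2,1)$. The choice of $\sigma$ gives $s+\sigma h\ge a+(1-t_1)\varepsilon$. Hence
$$\begin{aligned}x^2-a^2\ge2a(x-a)&\ge(1-t_1)\varepsilon-2|x-s|-2\sigma h\\&\ge\frac{\varepsilon}{\kappa R}\,d_p(w)-3|x-s|-2\sigma h.\end{aligned}$$
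Since $F_k(\hat p)=M\lambda_n+\lambda_ka^2$, completing the squares in $|x-s|$ and $h$ gives
$$F_k(w)-F_k(\hat p)\ge\frac{\lambda_k\varepsilon}{\kappa R}\,d_p(w)-\frac{(3+\sigma^2)\lambda_k^2}{\gamma}-M\lambda_n.$$
By (c) and (4.2), whenever $k\ge m$ and $d_p(w_{k+1})\ge\theta R$, we have
$$d_p(w_{k+1})^2\le d_p(w_k)^2+\Delta_k+M\lambda_n-\frac{\varepsilon\theta}{2\kappa}\lambda_k.\tag{4.4}$$
If this applied to every $k$ with $m\le k<n$, then (b) and (d) would give
$$d_p(w_n)^2\le4\kappa^2R^2+\theta^2R^2-5\kappa^2R^2<0.$$
So there is a last index $l\in(m,n]$ with $d_p(w_l)<\theta R$. Summing (4.4) over $l\le k<n$ and using (b), we get $d_p(w_n)^2\le2\theta^2R^2$. As $\theta R\ge6$, it follows that
$$d_q(w_n)\le\sqrt2\,\theta R+3\le2\theta R.$$

*Step 2: $x_k$ must then exceed $3/2$.* Consider $w\in S$ with $x\le3/2$ and $d_q(w)\le3\theta R$. By (a) and (4.3),
$$R-3\theta R\le\langle v,e\rangle\le R-t_3R/2,$$
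so $t_3\le0.06$. If $t_2\ge7/8$, then $s-x\ge1/4\ge\delta/16$. If $t_2<7/8$, then $t_1>1/16$ and $h\ge\delta/16$. In both cases,
$$F_k(w)\ge\gamma\delta^2/256=5\lambda_n.\tag{4.5}$$
On the other hand, $F_k(\hat q)=4\lambda_k\le4\lambda_n$ for $k\ge n$.

Suppose that $x_k\le3/2$ for all $k>n$. We show by induction that
$$d_q(w_k)^2\le4\theta^2R^2+\sum_{i=n}^{k-1}\Delta_i-(k-n)\lambda_n,\qquad k\ge n.\tag{4.6}$$
Step 1 gives the case $k=n$. If (4.6) holds for $k$, then (4.2) and (b) give
$$d_q(w_{k+1})^2\le4\theta^2R^2+E+4\lambda_n\le5\theta^2R^2.$$
Thus (4.5) applies to $w_{k+1}$, and a second use of (4.2) gives (4.6) for $k+1$. The right side of (4.6) tends to $-\infty$, a contradiction. □

**Theorem 4.2** *Let $\{\alpha_n\}$ be slow and $0<\gamma<1$. In each case below there is a closed convex set $Q\ni p_0$ for the data (4.1) such that $B(Q)$ is compact, $\tilde x=1$, and the iterates starting from $(1,p_0)$ satisfy*
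$$\liminf x_n=1,\qquad\limsup x_n\ge3/2.$$

1. *If (I) fails, $Q$ can be taken bounded, with $V=\ell^2$.*
2. *If (II) fails, $Q$ can be taken in $\mathbb R^4$, with $V=\mathbb R^2$.*

*Proof* In case 1, let $D=\{0\}$ and let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. In case 2, let $D=\{(0,0,(t,0)):t\ge0\}$.

Start with $Y_0=\{p_0,q_0\}$ and $N_0=0$. We construct finite sets $Y_j$ and indices $N_1<N_2<\cdots$ such that the iterates for $Q_j=\operatorname{conv}Y_j+D$ satisfy
$$x_{N_i}>3/2,\qquad1\le i\le j.\tag{4.7}$$
The set $Y_{j+1}$ is obtained from $Y_j$ by adding $p=(1-\varepsilon,\delta,b)$ and $q=(2,0,b)$, where $0<\delta\le\varepsilon\le2^{-j-1}$, $R>0$, and
$$e=e_{j+1},\ \ b=Re\quad\text{in case 1};\qquad e=(0,1),\ \ b=(R/\varepsilon,R)\quad\text{in case 2}.$$
Suppose that $Y_j$ has been constructed.

*Step 1: choice of $\varepsilon$.* Let $w_k'=(x_k',y_k')$ be the iterates for $Q_j$. Put $\xi_k=y_k'+\gamma B^*Gw_k'$ and $\nu_k=\xi_k-y_{k+1}'$. Write $y\in Q_{j+1}$ in the form (4.3), with $y^\circ\in\operatorname{conv}Y_j$, and define
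$$y^\flat=t_1p_0+t_2q_0+t_3y^\circ+d+(t_1+t_2)(0,0,b-Re)\in Q_j.$$
Then
$$y-y^\flat=t_1(-\varepsilon,\delta,0)+(t_1+t_2)R\,(0,0,e).$$
In case 1, the last term is orthogonal to $\nu_k$, because the iterates for $Q_j$ do not involve $e_{j+1}$. In case 2, its norm is at most $\varepsilon\|y\|$, because the first coordinate of $v$ is at least $(t_1+t_2)R/\varepsilon$. Since $\langle\nu_k,y^\flat-y'_{k+1}\rangle\le0$, both cases give
$$\langle\nu_k,y-y_{k+1}'\rangle\le\varepsilon\|\nu_k\|(2+\|y\|).$$
By Lemma 1.1(1), the number $\tau_k=\|P_{Q_{j+1}}\xi_k-y_{k+1}'\|$ satisfies
$$\tau_k^2\le\varepsilon\|\nu_k\|\,(2+\|y_{k+1}'\|+\tau_k).$$
Thus $\tau_k\to0$ as $\varepsilon\to0$, uniformly in $\delta\in(0,\varepsilon]$ and $R>0$.

The steps of the algorithm are nonexpansive. Hence the $N$th iterates for $Q_j$ and $Q_{j+1}$ differ by at most $\tau_0+\dots+\tau_{N-1}$. We can therefore fix $\varepsilon\le2^{-j-1}$ so that the inequalities (4.7) remain true for $Q_{j+1}$, whatever $\delta\in(0,\varepsilon]$ and $R>0$ are chosen.

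*Step 2: choice of $R$ and $\delta$.* Each point of $Y_j$ has $s\ge1$ or $h>0$, so there is $\sigma\ge0$ with $s+\sigma h\ge1$ on $Y_j$. Put $\kappa=3$ in case 1 and $\kappa=2+1/\varepsilon$ in case 2. Choose $m_*\ge N_j$ so large that condition (c) of Lemma 4.1 holds for all $m\ge m_*$.

In case 1, take $K_0$ from Lemma 1.2(1), and use at every stage the same number
$$R=\theta^{-1}(MK_0+E+36)^{1/2}.$$
Then (a) holds. Lemma 1.2(1) supplies $n>m\ge m_*$ for which (b) and (d) hold.

In case 2, take $m=m_*$, let $r$ be the maximum of $\|v\|$ over $Y_j$, and put
$$R^2=\theta^{-2}\big(M(n-m)\lambda_n+E+36\big)+4r^2.$$
Then (a) and (b) hold for every $n>m$. The ratio $R^2/(1+(n-m)\lambda_n)$ is bounded in $n$, so Lemma 1.2(2) supplies $n$ for which (d) holds.

In both cases, take $\delta$ as in Lemma 4.1. That lemma gives $N_{j+1}>N_j$ with $x_{N_{j+1}}>3/2$ for $Q_{j+1}$. This completes the induction.

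*Step 3: passage to the limit.* Let $Q=\overline{\bigcup Q_j}$. In case 1, $\|v\|\le R$ on $Q$, so $Q$ is bounded. By Lemma 1.1(2) and nonexpansiveness, each fixed iterate for $Q_j$ converges to the corresponding iterate for $Q$. Hence the iterates for $Q$ satisfy $x_{N_i}\ge3/2$ for every $i$.

Let $\varepsilon_j,\delta_j$ be the numbers chosen in constructing $Y_j$. They tend to zero, so
$$Z=\{(1,0),(2,0)\}\cup\{(1-\varepsilon_j,\delta_j):j\ge1\}$$
is compact in $\mathbb R^2$, and so is its convex hull. Since $B(\bigcup Q_j)=\operatorname{conv}Z$, we have $B(Q)=\operatorname{conv}Z$. All $\delta_j$ are positive, so $X=[1,2]$ and $\tilde x=1$. Finally, Lemma 3.3 gives $\liminf x_n=1$. □

Theorems 3.4 and 4.2 together give the main result.

**Corollary 4.3** *Let $\{\alpha_n\}$ be slow.*

1. *Algorithm 3.1 gives $x_n\to\tilde x$ strongly for every consistent SEP with $Q$ bounded, every starting point in $S$ and every admissible step if and only if (I) holds.*
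2. *The same statement with "$B(Q)$ closed" in place of "$Q$ bounded" is true if and only if (II) holds.*

*Both equivalences remain valid for weak convergence. The second remains valid if only finite-dimensional problems are considered.*

The closedness of $B(Q)$ cannot be dropped for any slow sequence.

**Example 4.4** Use (4.1) with $V=\mathbb R$ and any $w_0\in S$. Choose $n_1<n_2<\cdots$ with $\Lambda(0,n_j)\ge j^3$, put $\delta_j=n_j^{-1/2}$, and let
$$Q=\overline{\operatorname{conv}}\big(\{(2,0,0)\}\cup\{(1,\delta_j,j):j\ge1\}\big).$$
For each $J\ge1$, the inequality $2-s\le h/\delta_J+v/J$ holds at all the generating points, and hence on $Q$. Letting $J\to\infty$ shows that $h=0$ forces $s=2$. Thus $X=\{2\}$ and $\tilde x=2$. However, summing (3.2) with $z=(1,(1,\delta_j,j))$ gives
$$\sum_{k<n_j}\lambda_k(x_{k+1}^2-1)\le\|w_0-z\|^2+E+\gamma=O(j^2).$$
Since $\Lambda(0,n_j)\ge j^3$, we conclude that $\liminf x_n\le1$.

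## 5 Other iterative methods

The same two conditions govern the diagonal proximal gradient method studied in [6, 7, 9]. Let $\varphi=f_1+f_2$ and $\omega=g_1+g_2$ be functions on a Hilbert space. Assume that $f_1,g_1$ are convex with Lipschitz gradients of constants $L_f,L_g$, that $f_2,g_2$ are proper, convex and lower semicontinuous, and that $\omega$ is bounded below. Suppose that $\tilde w$ minimizes $\omega$ over $\operatorname{argmin}\varphi$ and that $\omega(\tilde w)<\infty$.

Call this bilevel problem *stable* if $\varphi(z_k)\to\min\varphi$ implies $\liminf\omega(z_k)\ge\omega(\tilde w)$. By weak lower semicontinuity, the problem is stable whenever $\operatorname{dom}\varphi$ is bounded.

**Algorithm 5.1** Take $w_0\in\operatorname{dom}\varphi\cap\operatorname{dom}\omega$ and $\gamma>0$ with $\mu:=\gamma L_f+\lambda_0L_g<2$. Define
$$w_{n+1}=\operatorname{prox}_{\gamma f_2+\lambda_ng_2}\big(w_n-\gamma\nabla f_1(w_n)-\lambda_n\nabla g_1(w_n)\big).$$

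**Theorem 5.2** *Let $\{\alpha_n\}$ be slow and $\lambda_n=\alpha_n/(1-\alpha_n)$. Then $\varphi(w_n)\to\min\varphi$. Moreover:*

1. *$\omega(w_n)\to\omega(\tilde w)$ for all problems with $\operatorname{dom}\varphi$ bounded, and all admissible $w_0$ and $\gamma$, if and only if (I) holds;*
2. *$\omega(w_n)\to\omega(\tilde w)$ for all stable problems, and all admissible $w_0$ and $\gamma$, if and only if (II) holds.*

*Proof* Put
$$F_n=2\gamma(\varphi-\min\varphi)+2\lambda_n(\omega-\inf\omega).$$
The function $\psi=\gamma f_1+\lambda_ng_1$ is convex with a $\mu$-Lipschitz gradient, so
$$\langle\nabla\psi(w_n),z-w_{n+1}\rangle\le\psi(z)-\psi(w_{n+1})+\tfrac\mu2\Delta_n.$$
Combining this with the subgradient inequality that characterizes the proximal point gives (3.3) for every $z\in\operatorname{dom}\varphi\cap\operatorname{dom}\omega$.

The remaining assertions of Lemma 3.2, and Lemma 3.3, follow by the same proofs. One replaces $\|Gw\|^2$ by $2(\varphi(w)-\min\varphi)$ and $\|x\|^2$ by $2(\omega(w)-\inf\omega)$, so that $u_n=2(\omega(w_n)-\omega(\tilde w))$. Stability takes the place of Lemma 2.3 in showing that $\eta_m\to0$. In part 1, the iterates are bounded because they lie in $\operatorname{dom}\varphi$. The two limit arguments in Theorem 3.4 then give $\limsup u_n\le0$, which proves sufficiency.

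For necessity, note that Algorithm 3.1 is the special case in which $f_1(w)=\frac12\|Gw\|^2$, $f_2$ is the indicator function of $S$, $g_1=0$ and $g_2(w)=\frac12\|x\|^2$. The problems in Theorem 4.2 are stable by Lemma 2.3, and the first has $\operatorname{dom}\varphi=S$ bounded. In both, $\limsup\omega(w_n)\ge9/8$, whereas $\omega(\tilde w)=1/2$. □
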